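# The Genus of a Curve and Optimal Barriers for Non-negative Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sums of squares generated by $m$ independent real functions form a cone whose optimal barrier parameter is $m$. We ask how much this parameter grows when the cone is replaced by the cone of all non-negative functions in its linear span. If the two cones differ, it grows by at least one. For a complete system of degree $d\ge 2g+1$ on a smooth projective real curve of genus $g$ with real points, we prove that the increase lies between $g/2$ and $2g$, and that it is at least $g$ for large $d$. It is exactly $g$ in genus one and, for large $d$, on hyperelliptic curves with at most two real branch points. The upper bounds come from a theorem of Fejér–Riesz type: one divisor of degree at most $2g$ serves as a denominator for the non-negative functions of all degrees.

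## 1 Introduction

The efficiency estimates of interior-point schemes depend on the feasible cone through the parameter of its self-concordant barrier [14]. For a proper cone $C$, let $\nu(C)$ be the infimum of the parameters of its logarithmically homogeneous self-concordant barriers. It is known that $\nu(C)=\nu(C^*)$ [14] and that $\nu(C)\le\dim C$ [9, 10].

Let $\mathcal S$ be a system of $m$ linearly independent real functions, and let $\mathcal S^2$ be the system of their pairwise products. Nesterov [13] showed that the cone $K$ of sums of squares generated by $\mathcal S$ is a linear image of the cone of positive semidefinite matrices of order $m$. Hence it has a barrier with parameter $m$. He proved that this value is optimal for polynomials on the line and for quartic forms.

On the line and on the circle every non-negative polynomial is a sum of squares. For most other systems, the cone $P$ of all non-negative functions in the span of $\mathcal S^2$ is strictly larger than $K$ [4]. This suggests the following question:

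*How large is the difference $\nu(P)-\nu(K)$, and what determines it?*

For any system we show that the difference is at least one unless $P=K$. Our main results concern functions on a smooth projective real curve of genus $g$ with real points. Let $\mathcal S$ be a real basis of the Riemann–Roch space of a real divisor of degree $d\ge 2g+1$. Then $m=d+1-g$ and $\dim P=2d+1-g$, so the general bound allows a difference as large as $d$. We prove that it is governed by the genus.

- For every such curve and every such divisor,
$$g/2\le \nu(P)-\nu(K)\le 2g .$$
The upper bound is given by an explicit barrier involving one Hermitian matrix of order at most $m+2g$.
- If $d$ exceeds a threshold depending on the curve, the difference is at least $g$.
- The difference equals $g$ for all curves of genus one. For $d$ above the threshold, it also equals $g$ for the curves $y^2=f(x)$ with $f$ square-free of degree $2g+2$ and with at most two real roots.

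For the other curves we do not determine the exact value.

The upper bounds rest on a representation theorem. Every non-negative rational function on the curve is a sum of squared moduli, and the degree of the terms exceeds half the degree of the function by at most $2g$. The excess is carried by one fixed divisor, independent of the function and of its degree. No divisor of degree less than $g$ has this property.

The closest earlier results are the following. Scheiderer [19] proved that convex hulls of curves have semidefinite representations, using degree bounds that depend on the curve. In genus one he made such bounds explicit, with the poles at the given points at infinity, and showed that they can tend to infinity when the curve degenerates [18]. Blekherman, Smith and Velasco [5] obtained bounds that depend only on numerical invariants of the curve. Their multiplier depends on the function, so it does not give a linear description of $P$. The faces of $P$ and the Carathéodory numbers of $P^*$ were studied in [3, 6]. To our knowledge, neither a fixed denominator with degree bounded by the genus nor the parameter $\nu(P)$ has been considered before.

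Several of our tools are known. The separating functions of Section 2.1 are due to Ahlfors [1]. Lemma 1 is a form of a classical identity for Szegő kernels [7, 2], which also appears in the theory of definite determinantal representations [20]. Lemma 3 is essentially due to Scheiderer [17], and di Dio and Kummer [6] used such divisors to produce large faces of moment cones. Chains of faces were used to bound semidefinite lifts in [16].

Section 2 contains the representation theorems, and Section 3 the bounds for the barrier parameter. In Section 4 we discuss special curves, singular curves and several variables. Two auxiliary lemmas are proved in the Appendix. The statements of [13] are cited by their numbers in the 1998 preprint.

We use the following notation. A *curve* $X$ is a compact connected Riemann surface of genus $g$ with an antiholomorphic involution $z\mapsto\bar z$. Its set of fixed points $X(R)$ is always assumed to be non-empty. It is a finite union of circles, and its points are called real.

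For a meromorphic function $u$ we put $\bar u(z)=\overline{u(\bar z)}$ and $|u|^2=u\bar u$. A function, differential or divisor is *real* if it equals its conjugate. A real function is *non-negative* if all its finite values on $X(R)$ are non-negative. For a divisor $E$, the complex space $\mathcal L(E)$ consists of zero and the functions $u$ with $\operatorname{div}u\ge -E$. We use the Riemann–Roch theorem, the Mittag-Leffler criterion and the basic properties of the Jacobian [8].

## 2 Representation theorems

A divisor $A$ on $X$, not necessarily real or effective, is called a *universal denominator* if its support has no real points and the following holds. For every real divisor $D$, every non-negative $p\in\mathcal L(2D)$ is a finite sum
$$p=\sum_i|u_i|^2,\qquad u_i\in\mathcal L(D+A). \tag{1}$$
For $g=0$, the Fejér–Riesz theorem says that $A=0$ is a universal denominator.

**Theorem 1** *Every curve of genus $g$ has a universal denominator $A$ with $g\le\deg A\le 2g$.*

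The proof occupies Sections 2.1 and 2.2. In both we use the following remark. A non-negative function $p\ne0$ has even order at each real point. Therefore, if $p\in\mathcal L(2D)$, there is a divisor $C\ge0$ with
$$\operatorname{div}p=C+\bar C-2D. \tag{2}$$

### 2.1 Dividing curves

A curve $Y$ is *dividing* if $Y\setminus Y(R)$ is disconnected. It then has two components, which are exchanged by conjugation. Fix one of them, $Y_+$, and orient $Y(R)$ as its boundary. At real points we use only real, positively oriented local coordinates $t$. A real differential $\omega$ is *non-negative* if $\omega/dt\ge0$ on $Y(R)$ wherever it is finite. By the Stokes theorem,
$$\int_{Y(R)}\omega=0\quad\text{for every holomorphic }\omega. \tag{3}$$

We call a non-constant real function $\phi$ *separating* if its poles $y_1,\dots,y_k$ are real and
$$\phi=-a_i/t_i+O(1),\qquad a_i>0,$$
in local coordinates $t_i$ at these points. By the Mittag-Leffler criterion, a function with these principal parts exists if and only if
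$$\sum_{i=1}^k a_i\,\frac{\omega}{dt_i}(y_i)=0\quad\text{for every holomorphic }\omega. \tag{4}$$
Replacing it by $(\phi+\bar\phi)/2$, we can make it real.

The imaginary part of a separating function is harmonic in $Y_+$. Its lower limit at every boundary point is non-negative, so it is positive in $Y_+$. Hence $\phi$ is locally injective and increasing along $Y(R)$. Thus $d\phi$ is non-negative and has no real zeros.

**Lemma 1** *Let $\phi$ be a separating function on $Y$ with poles $y_1,\dots,y_k$. Let $\omega\ne0$ be a non-negative differential, and let $E$ be any divisor with $E+\bar E=\operatorname{div}\omega$. Then there exist $s_i\in\mathcal L(E+y_i)$ such that*
$$d\phi=\sum_{i=1}^k|s_i|^2\,\omega .$$

**Proof:**
If $s\in\mathcal L(E)$, the differential $|s|^2\omega$ is holomorphic and non-negative. By (3) it vanishes. Thus $\mathcal L(E)=\{0\}$.

The degree of $E$ is one less than the genus of $Y$. So for each real point $x$ there is a non-zero function $\kappa_x\in\mathcal L(E+x)$. Since $\kappa_x\notin\mathcal L(E)$, the differential $|\kappa_x|^2\omega$ has a double pole at $x$. It has no other pole, so its residue is zero. Fix a local coordinate $t_x$ at each $x$, with $t_{y_i}=t_i$, and scale $\kappa_x$ so that
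$$|\kappa_x|^2\omega=\left(t_x^{-2}+O(1)\right)dt_x .$$

For distinct real points $x$ and $y$, let $c(x,y)$ be the value of $|\kappa_x|^2\omega/dt_y$ at $y$. We claim that $c(x,y)=c(y,x)$.

The differential $\kappa_x\bar\kappa_y\omega$ has at most simple poles at $x$ and $y$, and no others. Its residues $\rho_x$ and $\rho_y$ therefore sum to zero. Compare the coefficients of the double poles in the identity
$$(\kappa_x\bar\kappa_y\omega)(\bar\kappa_x\kappa_y\omega)=(|\kappa_x|^2\omega)(|\kappa_y|^2\omega).$$
At $y$ we get $|\rho_y|^2=c(x,y)$, and at $x$ we get $|\rho_x|^2=c(y,x)$. This proves the claim.

Now let $x$ be a real point different from all $y_i$. The differential $\phi|\kappa_x|^2\omega$ has residue $(d\phi/dt_x)(x)$ at $x$ and residue $-a_ic(x,y_i)$ at $y_i$. It is holomorphic elsewhere. Hence
$$\frac{d\phi}{dt_x}(x)=\sum_{i=1}^ka_i\,c(y_i,x)=\sum_{i=1}^k a_i\,\frac{|\kappa_{y_i}|^2\omega}{dt_x}(x).$$
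With $s_i=\sqrt{a_i}\,\kappa_{y_i}$, the required identity holds at infinitely many points, and so it holds identically. □

**Proof of Theorem 1 for a dividing curve $X$:**
Evaluate a real basis of the holomorphic differentials on a positively oriented tangent field along $X(R)$. We get a compact subset of $R^g$. By (3), its convex hull contains the origin. The Carathéodory theorem gives a relation (4) with $1\le k\le g+1$.

Let $\phi$ be the corresponding separating function and let $B=y_1+\dots+y_k$. Since $d\phi$ has no real zeros,
$$\operatorname{div}d\phi=A+\bar A-2B$$
for some divisor $A\ge0$ without real points. Counting degrees, we find
$$\deg A=g-1+k. \tag{5}$$
This number lies between $g$ and $2g$.

Let $p$ satisfy (2). Apply Lemma 1 with $\omega=d\phi/p$ and $E=D+A-B-C$. We obtain $p=\sum|s_i|^2$ with $s_i\in\mathcal L(E+y_i)\subseteq\mathcal L(D+A)$. □

### 2.2 Non-dividing curves

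If $X\setminus X(R)$ is connected, then $g\ge1$ and Lemma 1 does not apply to $X$. We pass to a dividing double cover. A representation on the cover has even and odd terms, and keeping both would double the size of the functional system. We avoid this by choosing $A$ so that odd terms can be converted into even ones.

**Proof of Theorem 1 for a non-dividing curve $X$:**
1). *The cover.* Cut two copies of $X$ along $X(R)$ and glue them crosswise. This gives a connected unramified double cover $\pi:Y\to X$ of genus $2g-1$. Off the cuts, write its points as $(z,\pm)$.

The map $(z,\pm)\mapsto(\bar z,\mp)$ extends to an antiholomorphic involution of $Y$ with fixed set $\pi^{-1}(X(R))$. With this involution $Y$ is a dividing curve, and we take the copy "$+$" as $Y_+$. The deck transformation $\iota(z,\pm)=(z,\mp)$ commutes with conjugation and reverses the orientation of $Y(R)$.

Parity of functions and differentials refers to $\iota$. Even functions are identified with functions on $X$. The divisor of an odd function or differential is the pull-back of a divisor on $X$.

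2). *An odd separating function.* The odd holomorphic differentials form a space of dimension $g-1$. As in Section 2.1, there are at most $g$ real points $y_i$ and weights $a_i>0$ such that (4) holds for all odd $\omega$.

Add the points $\iota y_i$ with the same weights and with the positively oriented coordinates $-t_i\circ\iota$. If points coincide, add their principal parts. For even $\omega$ the new terms in (4) cancel the old ones, and for odd $\omega$ they repeat them. So (4) now holds for all holomorphic $\omega$.

The prescribed principal parts are odd. Taking the odd part of a real solution, we get an odd separating function $\phi$. Its polar divisor is $\pi^*B$, where $B$ is a sum of $k$ distinct real points of $X$ and $1\le k\le g$. Therefore
$$\operatorname{div}d\phi=\pi^*(A_0+\bar A_0-2B),\qquad \deg A_0=g-1+k,$$
where $A_0\ge0$ has no real points.

3). *The choice of $A$.* Witt's theorem [21] states that every non-negative function on a curve is a sum of two squares of real meromorphic functions. It gives no bound on their degrees. Applied to the function $\phi^2$ on $X$, it yields $\phi^2=|\psi|^2$ with $\psi$ meromorphic on $X$.

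The function $\gamma_0=\phi/\psi$ is odd and $|\gamma_0|^2=1$. Its zeros are conjugate to its poles, so
$$\operatorname{div}\gamma_0=\pi^*(\bar E_0-E_0)$$
for some divisor $E_0$ on $X$.

Take a real point $x_0$ and put $j=\deg(E_0-A_0)$. Every element of the Jacobian is divisible by two. So there are a divisor $E_1$ and a function $h$ on $X$ with
$$2E_1=E_0-A_0-jx_0+\operatorname{div}h .$$
Define
$$A=A_0+E_1-\bar E_1,\qquad \gamma=\gamma_0\,\bar h/h .$$
The divisor $A$ has no real points, and its degree $g-1+k$ lies between $g$ and $2g-1$. The function $\gamma$ is odd and $|\gamma|^2=1$. Since
$$\bar A-A=\bar A_0-A_0+2(\bar E_1-E_1)=\bar E_0-E_0+\operatorname{div}(\bar h/h),$$
we have
$$A+\bar A=A_0+\bar A_0,\qquad \operatorname{div}\gamma=\pi^*(\bar A-A). \tag{6}$$

4). *The representation.* Let $p$ satisfy (2). By the first relation in (6), Lemma 1 applies on $Y$ with $\omega=d\phi/p$ and $E=\pi^*(D+A-B-C)$. It gives
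$$p=\sum_i|s_i|^2,\qquad s_i\in\mathcal L(\pi^*(D+A)).$$
The even and odd parts $s_i^+$ and $s_i^-$ of $s_i$ lie in the same space. Averaging over $\iota$, we obtain
$$p=\sum_i\left(|s_i^+|^2+|s_i^-|^2\right)=\sum_i\left(|s_i^+|^2+|\gamma\,\overline{s_i^-}|^2\right).$$
The function $\gamma\,\overline{s_i^-}$ is even. By the second relation in (6), its divisor is at least
$$\pi^*(\bar A-A)-\pi^*(D+\bar A)=-\pi^*(D+A).$$
Thus all terms are functions on $X$ and belong to $\mathcal L(D+A)$. □

### 2.3 Hyperelliptic curves

For the following curves the degree can be reduced to $g$.

**Theorem 2** *1). Let $X$ be the curve $y^2=f(x)$, where $f$ is a real square-free polynomial of degree $2g+2$ that takes positive values and has at most two real roots. Then $X$ has an effective universal denominator of degree $g$.*

*2). Every curve of genus one has an equation of this form.*

**Proof:**
1). Write $f=e\,r\bar r$, where $e$ is a real quadratic polynomial and $r$ is a polynomial of degree $g$ without real roots. Let $A$ be the sum of the $g$ branch points of $X$ over the roots of $r$. Let $H$ be the polar divisor of $x$. The function $\eta=y/r$ satisfies
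$$\eta\in\mathcal L(H+A),\qquad|\eta|^2=e .$$

Assume first that $D=nH$ with $n\ge 1$. A real function $p\in\mathcal L(2D)$ has the form $a(x)+b(x)y$, with real polynomials of degrees at most $2n$ and $2n-g-1$. Put $\beta=br$. If $p$ is non-negative, then $a\ge\sqrt e\,|\beta|$ at all real $x$ with $e(x)\ge0$. Hence the matrix
$$V=\begin{pmatrix}a& w\bar\beta\\ w\beta& a\end{pmatrix}$$
is positive semidefinite on the real conic $w^2=e(x)$.

This conic is smooth and has real points. Under its real parametrization, the functions $u(x)+w\,\tilde u(x)$ with $\deg u\le n$ and $\deg\tilde u\le n-1$ correspond to the binary forms of degree $2n$. The entries of $V$ correspond to forms of degree $4n$.

By the matrix Fejér–Riesz theorem [15], a Hermitian matrix of binary forms that is positive semidefinite at all real points is a sum of matrices $Q\bar Q^T$, where each $Q$ is a column of forms of half the degree. Thus
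$$V=\sum Q\bar Q^T,\qquad Q=(u_0+wu_1,\ u_2+wu_3)^T .$$
Here we omit the summation index. The polynomials $u_0,u_2$ have degree at most $n$, and $u_1,u_3$ have degree at most $n-1$. Separating the parts that are even and odd in $w$, we get
$$a=\sum\left(|u_0|^2+e|u_1|^2\right)=\sum\left(|u_2|^2+e|u_3|^2\right),\qquad \beta=\sum(u_3\bar u_0+u_2\bar u_1).$$
Therefore, on $X(R)$,
$$\sum\left(|u_0+u_3\eta|^2+|\bar u_2+\bar u_1\eta|^2\right)=2a+2\operatorname{Re}(\beta\eta)=2p .$$
All functions under the modulus belong to $\mathcal L(nH+A)$. This proves (1) for $D=nH$.

Now let $D$ be any real divisor. By Lemma 3 of the Appendix, for large $n$ there are a sum $Z$ of real points and a real function $h$ with $\operatorname{div}h=D+Z-nH$. Applying the previous case to $ph^2$, we get $p=\sum|u_i|^2$ with $u_i\in\mathcal L(D+Z+A)$.

At a real point the leading terms of the $|u_i|^2$ cannot cancel. So the order of each $u_i$ there is at least half the order of $p$. Hence $u_i\in\mathcal L(D+A)$.

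2). The set $X(R)$ consists of one or two circles. Choose two distinct real points, on different circles if there are two. A real function $x$ with simple poles at just these points leads to an equation $y^2=f(x)$ with $\deg f=4$.

If there are two circles, then $x$ takes every real value on each of them, so $f$ has no real roots. If there is one circle, $f$ cannot have four real roots, since they would produce two circles. □

**Example 1** Consider the curve $y^2=1-x^4$. Here $e=1-x^2$ and $r=x-\mathrm i$. A real function $a(x)+b(x)y$ with $\deg a\le2n$ and $\deg b\le2n-2$ is non-negative on this curve if and only if it is a sum of terms
$$\Big|\,u(x)+\tilde u(x)\,\frac{y}{x-\mathrm i}\,\Big|^2,\qquad\deg u\le n,\quad \deg\tilde u\le n-1 .$$
The system of polynomial functions in $\mathcal L(nH)$ has $2n$ elements. One additional complex function is thus enough to represent all non-negative functions. □

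## 3 Barriers for cones of non-negative functions

Our lower bounds use Lemma 2 of the Appendix: if a proper cone $C$ has a chain of faces $\{0\}=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_l=C$, then $\nu(C)\ge l$. We call $l$ the length of the chain.

### 3.1 Arbitrary systems

Let $u(x)\in R^m$, $x\in\Delta$, be the vector of functions of a linearly independent system $\mathcal S$. Let $v(x)$ be the vector of a basis of the span of $\mathcal S^2$. Define the linear operator $\Lambda$ by $\Lambda(v(x))=u(x)u(x)^T$.

By Theorem 1 of [13], the cone $K$ is proper and $K^*=\{c:\Lambda(c)\succeq0\}$. The cone $P\supseteq K$ is also proper. Its dual $\mathcal M=P^*\subseteq K^*$ is the closed convex cone generated by the vectors $v(x)$.

**Theorem 3** *For every system $\mathcal S$ we have $\nu(K)=m$. If $P\ne K$, then $\nu(P)\ge m+1$.*

**Proof:**
Let $\mathcal Z$ be the closure of the set $\{\lambda v(x):\lambda\ge0,\ x\in\Delta\}$. For $z\in\mathcal Z$ the matrix $\Lambda(z)$ has rank at most one. Since $\mathcal M$ is pointed, each of its points is a finite sum of elements of $\mathcal Z$.

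Let $c\in\mathcal M$ and $\Lambda(c)\succ0$. Among the terms of such a sum for $c$, we can choose $z_1,\dots,z_m$ so that $\Lambda(z_1+\dots+z_j)$ has rank $j$ for each $j$. In either of the cones $K^*$ and $\mathcal M$, let $G_j$ be the smallest face containing $z_1+\dots+z_j$. The largest rank of $\Lambda$ on $G_j$ is $j$, so these faces increase strictly. Working in $K^*$ we get $\nu(K)\ge m$. The opposite inequality is in [13].

If $P\ne K$, then $\mathcal M\ne K^*$. The convex set $\operatorname{int}K^*$ then meets both $\mathcal M$ and its complement. So we can take $c\in\partial\mathcal M$. In this case $G_m$ is a proper face of $\mathcal M$, and we have a chain of length $m+1$. □

### 3.2 Systems on a curve

Let $D$ be a real divisor of degree $d\ge2g+1$ on a curve $X$. Let $\mathcal S$ be a basis of $\mathcal L(D)$ consisting of real functions, considered on $\Delta=X(R)\setminus\operatorname{supp}D$. For $d\ge 2g+1$, the products of functions from $\mathcal L(D)$ span $\mathcal L(2D)$ [12]. Hence $P$ is the cone of all non-negative functions in $\mathcal L(2D)$, and
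$$m=d+1-g,\qquad N=\dim P=2d+1-g .$$

**Theorem 4** *1). For every curve $X$ and every real divisor of degree $d\ge2g+1$,*
$$m+\lceil g/2\rceil\le\nu(P)\le m+2g .$$

*2). There is a number $d_0(X)$ such that $\nu(P)\ge m+g$ whenever $d\ge d_0(X)$.*

*3). For the curves of Theorem 2 and $d\ge d_0(X)$, we have $\nu(P)=m+g=d+1$. For $g=1$ this holds for all $d\ge3$.*

**Proof:**
*The upper bound.* Let $A$ be a universal denominator. Let $U\subseteq\mathcal L(D+A)$ be the span of all functions that occur in representations (1) of elements of $P$. Let $\xi(x)$ be the vector of a basis of $U$, and let $K_U$ be the cone of sums of squared moduli of functions from $U$.

By Theorem 5 of [13] and the proof of Theorem 6 there, the cone $K_U$ is proper in its span, and its dual has a log-determinant barrier with parameter $\dim U$. Up to a constant, the conjugate barrier is
$$F(p)=\min_W\{-\ln\det W:\ W\succ0,\ \ p(x)\equiv\overline{\xi(x)}^{\,T}W\xi(x)\}, \tag{7}$$
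where $W$ is Hermitian.

We have $P=K_U\cap\mathcal L(2D)$. By the definition of $U$, some finite sum of elements of $P$ is represented by a positive definite $W$. So $P$ meets the relative interior of $K_U$, and the restriction of $F$ is a barrier for $P$. Thus
$$\nu(P)\le\dim\mathcal L(D+A). \tag{8}$$
If $\deg(D+A)\ge2g-1$, the right-hand side equals $m+\deg A$. Theorem 1 gives $\nu(P)\le m+2g$. For the curves of Theorem 2 we get $\nu(P)\le m+g$.

*The lower bound in Item 1.* The space $\mathcal L(D)$ has no base points. So the function $p_0=\|u\|^2$ has at each real point the smallest order allowed in $\mathcal L(2D)$. Therefore $\tilde v=v/p_0$ extends to a smooth map on all of $X(R)$. Its image is a compact subset of the hyperplane $\langle p_0,c\rangle=1$, and it generates $\mathcal M$.

Let $l$ be the largest length of a chain of faces of $\mathcal M$. Take a non-zero point $c\in\partial\mathcal M$. The smallest face containing $c$ contains some vector $\tilde v(x)$. Subtract from $c$ the largest multiple of this vector that leaves the result in $\mathcal M$. The result lies in a strictly smaller face. Repeating this step, we write
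$$c=\sum_{i=1}^{l-1}\lambda_i\tilde v(x_i),\qquad\lambda_i\ge0,\quad x_i\in X(R).$$
So $\partial\mathcal M$, whose Hausdorff dimension is $N-1$, lies in a smooth image of a manifold of dimension $2(l-1)$. Hence
$$l\ge (N+1)/2=m+g/2 .$$
It remains to note that $l$ is an integer and to apply Lemma 2.

*Item 2.* By Lemma 3, for large $d$ there is a real function $q$ with $\operatorname{div}q+D=x_1+\dots+x_d$, where the $x_i$ are distinct real points. The function $q^2/p_0$ vanishes on $X(R)$ exactly at these points. Hence the vectors $\tilde v(x_1),\dots,\tilde v(x_d)$ generate a proper face of $\mathcal M$. The dimension of their span is
$$\dim\mathcal L(2D)-\dim\mathcal L(2D-x_1-\dots-x_d)=N-m=d .$$
So this face is a simplicial cone of dimension $d$, and $\mathcal M$ has a chain of faces of length $d+1=m+g$.

*Item 3* follows from the upper bound together with Item 2, or with Item 1 when $g=1$. □

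In particular, the second bound of Theorem 3 is attained for every $m\ge3$.

**Corollary 1** *Every universal denominator has degree at least $g$. Thus the degree in Theorem 2 is optimal, and the degree in Theorem 1 is optimal up to a factor of two.*

**Proof:**
For large $d$, inequality (8) and Item 2 of Theorem 4 give $m+g\le m+\deg A$. □

## 4 Discussion

### 4.1 Optimization problems

Once $A$ is fixed, the constraint $p\in P$ can be replaced by linear equations and one Hermitian matrix inequality $W\succeq0$ of order at most $m+2g$, as in (7). The same divisor serves for all degrees, and the bound on the order holds uniformly over the curves of a given genus. In the cases of Item 3 of Theorem 4, the barrier (7) built from the divisor of Theorem 2 is optimal.

For the curves of Theorem 2, finding $A$ amounts to factoring $f$. For general curves, the construction of Section 2 needs computations with differentials and, in the non-dividing case, in the Jacobian. We have not estimated their cost.

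### 4.2 Hyperbolic plane curves

Formula (5) holds for any separating function with $k$ poles, and $k$ may be much smaller than $g+1$. Let $X$ be a smooth plane curve of degree $\delta$. Assume that there is a real point off $X$ such that every real line through it meets $X$ only in real points. Then $X$ is dividing, and the projection from this point is, up to sign, a separating function with $\delta$ poles. For large $d$ we get
$$g\le\nu(P)-\nu(K)\le g+\delta-1,\qquad g=\tfrac12(\delta-1)(\delta-2).$$
So for these curves the difference is $g+O(\sqrt g)$.

### 4.3 Singular curves

Consider an irreducible real projective curve of degree $\delta$ and geometric genus $g$. Assume that it has infinitely many real points, of which $s$ are isolated. The cone of its non-negative forms of degree $2n$ is a linear section of $P\times R^s_+$, where $P$ is the cone on the normalization with $d=n\delta$. This section meets the interior, since strictly positive forms exist. For $n\delta\ge2g+1$, it therefore has a barrier with parameter at most $n\delta+g+1+s$.

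### 4.4 Several variables

In two variables the difference is no longer bounded in terms of the domain. Let $\mathcal S$ be a basis of the polynomials in $x,y$ of degree at most $d$, so that $m=(d+1)(d+2)/2$. As in [6], consider
$$\prod_{i=1}^d(x-i)^2+\prod_{j=1}^d(y-j)^2 .$$
This polynomial has $d^2$ real zeros and none at infinity. The evaluations at these zeros are linearly independent on polynomials of degree $2d$. So they generate a proper simplicial face of $\mathcal M$, and Lemma 2 gives
$$\nu(P)-\nu(K)\ge d^2+1-m=d(d-3)/2 .$$

### 4.5 The exact value

We know no curve for which $\nu(P)>m+g$. The first cases left open by Theorem 4 in large degree are the curves of genus two with four or six real branch points. A barrier with parameter $m+g$ need not come from a universal denominator. In the other direction, a larger lower bound may require the finer estimates of [11].

## References

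[1] L. Ahlfors. Open Riemann surfaces and extremal problems on compact subregions. *Comment. Math. Helv.* 24 (1950).

[2] D. Alpay and V. Vinnikov. Finite dimensional de Branges spaces on Riemann surfaces. *J. Funct. Anal.* 189 (2002).

[3] L. Baldi, G. Blekherman and R. Sinn. Nonnegative polynomials and moment problems on algebraic curves. Preprint, 2024.

[4] G. Blekherman, G. G. Smith and M. Velasco. Sums of squares and varieties of minimal degree. *J. Amer. Math. Soc.* 29 (2016).

[5] G. Blekherman, G. G. Smith and M. Velasco. Sharp degree bounds for sum-of-squares certificates on projective curves. *J. Math. Pures Appl.* 129 (2019).

[6] P. di Dio and M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Math. Ann.* 380 (2021).

[7] J. Fay. *Theta Functions on Riemann Surfaces*. Springer, 1973.

[8] O. Forster. *Lectures on Riemann Surfaces*. Springer, 1981.

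[9] R. Hildebrand. Canonical barriers on convex cones. *Math. Oper. Res.* 39 (2014).

[10] Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Math. Oper. Res.* 46 (2021).

[11] R. Hildebrand. A lower bound on the barrier parameter of barriers for convex cones. *Math. Program.* 142 (2013).

[12] D. Mumford. Varieties defined by quadratic equations. In *Questions on Algebraic Varieties*, Cremonese, 1970.

[13] Yu. Nesterov. Squared functional systems and optimization problems. Preprint, 1998. Published in *High Performance Optimization*, Kluwer, 2000.

[14] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[15] M. Rosenblum and J. Rovnyak. *Hardy Classes and Operator Theory*. Oxford University Press, 1985.

[16] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* 30 (2020).

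[17] C. Scheiderer. Sums of squares of regular functions on real algebraic varieties. *Trans. Amer. Math. Soc.* 352 (2000).

[18] C. Scheiderer. Convex hulls of curves of genus one. *Adv. Math.* 228 (2011).

[19] C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.* 2 (2018).

[20] V. Vinnikov. Self-adjoint determinantal representations of real plane curves. *Math. Ann.* 296 (1993).

[21] E. Witt. Zerlegung reeller algebraischer Funktionen in Quadrate. Schiefkörper über reellem Funktionenkörper. *J. Reine Angew. Math.* 171 (1934).

## Appendix

For a proper cone $C$, Lemma 3 of [13] gives the following bound. Let $c=\sum\alpha_iz_i\in\operatorname{int}C$ with $z_i\in C$ and $\alpha_i>0$. If $\beta_i>0$ and $c-\beta_iz_i\notin\operatorname{int}C$ for all $i$, then $\nu(C)\ge\sum\alpha_i/\beta_i$.

**Lemma 2** *If a proper cone $C$ has a chain of faces $\{0\}=G_0\subsetneq\dots\subsetneq G_l=C$, then $\nu(C)\ge l$.*

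**Proof:**
Take $z_i$ in the relative interior of $G_i$, $i=1,\dots,l$, and fix $\epsilon>0$. For any positive $\alpha_1,\dots,\alpha_i$, the point
$$\sum_{j<i}\alpha_jz_j-\epsilon\alpha_iz_i$$
is outside $C$. Otherwise $z_i$ would belong to the face $G_{i-1}$.

Since $C$ is closed, we can choose $\alpha_1,\alpha_2,\dots$ successively so small that each of these points stays outside $C$ after adding $\sum_{j>i}\alpha_jz_j$. The point $c=\sum\alpha_iz_i$ is interior, because $z_l$ is. It satisfies $c-(1+\epsilon)\alpha_iz_i\notin C$ for all $i$. Hence $\nu(C)\ge l/(1+\epsilon)$. □

**Lemma 3** *For every curve $X$ there is a number $d_0$ with the following property. If $D$ is a real divisor of degree at least $d_0$, then $D+\operatorname{div}q$ is a sum of distinct real points for some real function $q$.*

**Proof:**
If a function has a real divisor, then some constant multiple of it is real. So it is enough to find a linear equivalence. For $g=0$ this is clear, and we assume $g\ge1$.

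Let $J$ be the identity component of the set of points of the Jacobian fixed by conjugation. It is a real torus of dimension $g$. Consider a real divisor of degree zero that has even degree on each circle of $X(R)$. It is an integer combination of divisors of two kinds:

- $x-x'$, with $x$ and $x'$ on the same circle;
- $z+\bar z-z'-\bar z'$, with arbitrary $z,z'\in X$.

Both kinds deform continuously to zero through real divisors. So the class of such a divisor lies in $J$.

Choose distinct real points $b_1,\dots,b_g$ at which the evaluations of holomorphic differentials are independent. For small disjoint open arcs $I_j\ni b_j$, the map
$$(x_1,\dots,x_g)\mapsto\sum_j(x_j-b_j)$$
is a diffeomorphism of $I_1\times\dots\times I_g$ onto a neighbourhood $O$ of zero in $J$. Let $\chi_j:O\to I_j$ be the components of its inverse. Shrinking the arcs, we may assume that $d\chi_j(o)+d\chi_j(o')\ne0$ for all $o,o'\in O$.

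Since $J$ is compact and connected, there is an even number $k$ such that every element of $J$ is a sum $o_1+\dots+o_k$ with $o_i\in O$. We may assume that the $kg$ points $\chi_j(o_i)$ are distinct. Indeed, a coincidence $\chi_j(o_i)=\chi_j(o_{i'})$ can be removed by moving $o_i$ and $o_{i'}$ by small opposite vectors.

Let $d_0$ be $kg$ plus the number of circles of $X(R)$, and let $\deg D\ge d_0$. Choose a sum $Z$ of $\deg D-kg$ distinct real points outside the arcs, whose degree on each circle has the same parity as that of $D$. This is possible because $kg$ is even and the non-real part of $D$ has even degree. The class of $D-Z-k\sum_j b_j$ lies in $J$. Hence $D$ is linearly equivalent to $Z+\sum_{i,j}\chi_j(o_i)$, which is a sum of distinct real points. □
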